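# Global and local correspondence between controls and shapes in the method of mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of mappings turns shape optimization into optimal control by means of an operator that maps a scalar boundary control to a deformation of a reference domain. Haubner, Siebenborn and Ulbrich proved for one linear operator that sufficiently small controls generate diffeomorphisms and pairwise different shapes. We remove the smallness condition. For an obstacle bounded by an embedded sphere, in two or three dimensions, we continue their operator to a smooth nonlinear operator on all of $L^2$. Every control then generates a diffeomorphism, and every $H^3$-embedded sphere in the hold-all domain is attained exactly once. No other topology of the obstacle admits such an operator. We also decide the uniqueness question that these authors left open for two operators based on linear elasticity. For the first, uniqueness holds on every smooth domain. For the second, it holds for all but finitely many dilations of any smooth domain, but it can fail for a strictly convex obstacle, however small the controls are.

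## 1. Introduction

Many design tasks in fluid dynamics, structural mechanics and inverse problems take the form
$$\min_{\hat\Omega\in\mathcal O_{\rm ad}} j(\hat\Omega) \tag{1.1}$$
with a set $\mathcal O_{\rm ad}$ of admissible domains. The method of mappings fixes a reference domain $\Omega$ with design boundary $\Gamma$ and replaces (1.1) by
$$\min_{c\in D_{\rm ad}} j\big((\mathrm{id}+S(c))(\Omega)\big), \tag{1.2}$$
where $S$ maps a control $c\in L^2(\Gamma)$ to a displacement field. The two problems are equivalent if admissible controls produce admissible domains, different controls produce different domains, and no domain is missed.

Haubner, Siebenborn and Ulbrich [7] address the first two requirements. They propose three linear operators $S_1,S_2,S_3$ and work with
$$D_{\rm ad}=\{c:\ \det D(\mathrm{id}+S(c))>\eta_1,\ \|c\|_{L^2(\Gamma)}\le\eta_2\}. \tag{1.3}$$
Their main result [7, Lemmas 2.2 and 2.6] establishes both requirements for $S_1$, which moves $\Gamma$ along its normals, provided that $\eta_2$ is small. It therefore covers only shapes near $\Omega$. The operators $S_2$ and $S_3$ also move $\Gamma$ tangentially and perform better numerically, but for them the second requirement is left open [7, Section 3.3].

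Onyshkevych and Siebenborn [12] add a nonlinear term to $S_3$ in order to reach more shapes, and they impose the determinant constraint on the hold-all domain to prevent overlaps. Their study is numerical. Scalar controls are used for fluid-structure interaction in [8]. Elastic deformations driven by normal forces, as in $S_2$, underlie the Steklov–Poincaré metrics of [16] and the restricted mesh deformations of [5]. Schmidt and Schulz [15] point out that the method of mappings usually obtains uniqueness at the price of fewer shapes, and they give up uniqueness instead. Smooth planar curves modulo translation and scaling can be described globally by conformal welding [17]. We know of no earlier operator that meets all three requirements, and of no earlier answer to the question about $S_2$ and $S_3$.

In this article we prove the following.

- If $\Gamma$ is diffeomorphic to a sphere and bounds an obstacle, both constraints in (1.3) can be dropped. There is a smooth $S$, equal to $S_1$ near $0$, that meets all three requirements with $D_{\rm ad}=L^2(\Gamma)$ (Theorem 2.6). This is impossible for every other topology of the obstacle (Theorem 2.7).
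- The result of [7] holds for $S_2$, on a set that is unbounded in $L^2(\Gamma)$, with a stability estimate and local surjectivity (Theorem 3.2).
- The same is true for $S_3$, except for finitely many dilations of the domain (Proposition 3.3). Exceptional domains exist, and on some of them uniqueness fails for all $\eta_1,\eta_2$ (Theorem 4.2).

The first result is an existence theorem, not an algorithm. It builds on the theorems of Smale [18] and Hatcher [6] and on the classification of Hilbert manifolds [2, 4, 10]. These do not directly give a differentiable $S$, because the natural charts of a space of Sobolev shapes are not differentiably compatible [1]. The main new step is to construct a smooth manifold of embeddings that contains exactly one parametrization of each shape.

Section 2 contains the global theory. Section 3 treats the linear operators, and Section 4 presents the counterexample.

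## 2. Control-to-Shape Mappings on Function Space

Smooth always means $C^\infty$. Let $d\in\{2,3\}$, and let $\Omega\subset\mathbb R^d$ be a bounded smooth domain. Its boundary components are split into two nonempty sets, the design boundary $\Gamma$ and the fixed boundary $\Gamma_0$. We write $n$ for the outer unit normal and $\iota:\Gamma\to\mathbb R^d$ for the inclusion. Points near $\Gamma$ are written as $y=\pi(y)+\delta(y)n(\pi(y))$ with $\pi(y)\in\Gamma$. Set
$$X=L^2(\Gamma),\qquad Y=\{w\in H^{7/2}(\Omega)^d:\ w|_{\Gamma_0}=0\}\hookrightarrow C^1(\overline\Omega)^d .$$
For $S:X\to Y$ let $\tau_c=\mathrm{id}+S(c)$. The assumptions of [7], the first in a slightly stronger form, are:

**A1.** For every $c\in D_{\rm ad}$, $\tau_c$ is the restriction of a $C^1$-diffeomorphism of $\mathbb R^d$ that equals the identity outside a compact set.

**A2.** If $c_1,c_2\in D_{\rm ad}$ and $\tau_{c_1}(\Omega)=\tau_{c_2}(\Omega)$, then $c_1=c_2$.

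Under A1, the domain $\tau_c(\Omega)$ determines $\tau_c(\Gamma)=\partial(\tau_c(\Omega))\setminus\Gamma_0$.

Let $L=(1-\Delta_\Gamma)^{-1}$, acting componentwise on vector fields. Let $S_\Omega b$ be the harmonic function that vanishes on $\Gamma_0$ and has Neumann data $b$ on $\Gamma$. Let $w=S^d_\Omega b$ solve the Lamé system
$$\operatorname{div}(Dw+Dw^\top)=0\ \text{ in }\Omega,\qquad (Dw+Dw^\top)n=b\ \text{ on }\Gamma,\qquad w=0\ \text{ on }\Gamma_0 .$$
With a smooth extension $n_{\rm ext}$ of $n$, the operators of [7] are
$$S_1c=S_\Omega(Lc)\,n_{\rm ext},\qquad S_2c=S^d_\Omega\big((Lc)\,n\big),\qquad S_3c=S^d_\Omega\big(L(cn)\big).$$
They are bounded from $X$ to $Y$. We put $B_ic=(S_ic)|_\Gamma$ and $A_ic=n\cdot B_ic$. By elliptic regularity, $A_1:X\to H^3(\Gamma)$ is an isomorphism.

In the rest of this section we consider an *obstacle configuration*. This means that $\Omega=U\setminus\overline{\Omega_{\rm d}}$ with $\overline{\Omega_{\rm d}}\subset U$, $\Gamma=\partial\Omega_{\rm d}$ and $\Gamma_0=\partial U$, where the hold-all domain $U$ is diffeomorphic to $\mathbb R^d$, for instance convex. The diffeomorphism in A1 then fixes $\partial U$ and, by degree theory, maps $U$ onto $U$.

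Let $\mathcal E^1$ be the path component of $\iota$ in the space of $C^1$-embeddings $\Gamma\to U$. Let $\mathcal E=\mathcal E^1\cap H^3(\Gamma)^d$, an open subset of $H^3(\Gamma)^d$. The third requirement reads:

**A3.** There is a continuous map $\mathcal E\ni f\mapsto c_f\in D_{\rm ad}$ with $\tau_{c_f}(\Gamma)=f(\Gamma)$.

### 2.1. On the space of shapes

In Sections 2.1–2.3, $\Gamma$ is diffeomorphic to $\mathbb S^{d-1}$. Let $\mathcal D^1$ and $\mathcal D$ be its groups of orientation-preserving diffeomorphisms of class $C^1$ and $H^3$. We use the following known results.

**(R1)** The space of smooth unparametrized embedded $(d-1)$-spheres in $\mathbb R^d$ is contractible, and the group of orientation-preserving diffeomorphisms of $\mathbb S^{d-1}$ is connected. These are standard forms of the theorems of Smale [18] and Hatcher [6, Appendix].

**(R2)** A weakly contractible metrizable topological Banach manifold is contractible [14]. A fibre bundle over a contractible metrizable space is trivial.

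**(R3)** A contractible, separable, metrizable smooth Hilbert manifold of infinite dimension is smoothly diffeomorphic to $\ell^2$ [2, 4, 10].

**(R4)** On a closed manifold of dimension at most two, $H^3$ is an algebra and left composition with smooth maps is smooth. The group $\mathcal D$ is a Hilbert manifold and a topological group, and composition $H^3\times\mathcal D\to H^3$ is continuous [9]. The corresponding continuity statements for $C^1$ are elementary.

The smooth embeddings that preserve the boundary orientation form a principal bundle over the space in (R1). Hence $\mathcal E^1$ consists of all $C^1$-embeddings that preserve this orientation. In particular, the sets $f(\Gamma)$, $f\in\mathcal E$, are *all* $H^3$-embedded spheres in $U$.

By (R1), the inclusion of a fibre of this bundle is a weak homotopy equivalence. The heat semigroup on $\Gamma$, followed by $\pi$ in the case of diffeomorphisms, deforms compact families of $C^1$- or $H^3$-maps into smooth ones. Therefore
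$$\mathcal D^1\subset\mathcal E^1\ \text{ and }\ \mathcal D\subset\mathcal E\ \text{ are weak homotopy equivalences.} \tag{2.1}$$

We describe shapes locally as graphs, cf. [1]. A *tube* is a smooth diffeomorphism $T=(p,q)$ from an open set $V\subset U$ onto $\Gamma\times(-1,1)$. Set
$$\mathcal E^1_T=\{f\in\mathcal E^1:\ f(\Gamma)\subset V,\ p\circ f\in\mathcal D^1\},\qquad h_f=q\circ f\circ(p\circ f)^{-1}.$$
The set $\mathcal E^1_T$ is open. If it is nonempty, then $f\mapsto(h_f,p\circ f)$ maps it homeomorphically onto $\{h\in C^1(\Gamma):|h|<1\}\times\mathcal D^1$.

**Lemma 2.1.**

(a) *For $f\in\mathcal E^1$ and $\phi\in\mathcal D^1$ there are tubes with $f\in\mathcal E_T^1$ and $p\circ f$ arbitrarily $C^1$-close to $\phi$.*

(b) *If $h_*\in C^1(\Gamma)$ and $\|h_*\|_\infty+\rho<1$, then $K=\{f\in\mathcal E^1_T:\|h_f-h_*\|_{C^1}\le\rho\}$ is closed in $\mathcal E^1$.*

(c) *There is a continuous map $\Phi_0:\mathcal E^1\to\mathcal D^1$ with $\Phi_0(\iota)=\mathrm{id}$ and $\Phi_0(f\circ\phi)=\Phi_0(f)\circ\phi$ for all $\phi\in\mathcal D^1$.*

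*Proof.* (a) Let $\varphi_t$ be the flow of a smooth compactly supported vector field transversal to $f(\Gamma)$. For small $r$, the map $(x,t)\mapsto\varphi_t(f(x))$ is a $C^1$-embedding of $\Gamma\times(-2r,2r)$ into $U$. A smooth $g$ close to $f$ in $C^1$ has the form $g(x)=\varphi_{s(x)}(f(\psi(x)))$ with $|s|<r$ and $\psi\in\mathcal D^1$. Thus $(x,t)\mapsto\varphi_{rt}(g(x))$ is the inverse of a tube with $p\circ f=\psi^{-1}$. Now compose $p$ with a smooth diffeomorphism close to $\phi\circ\psi$.

(b) Let $f_j\in K$ converge to $f\in\mathcal E^1$. The images stay in a compact subset of $V$, and the inequalities $|D(q\circ f_j)\xi|\le C|D(p\circ f_j)\xi|$ for tangent vectors $\xi$ pass to the limit. Since $f$ is an immersion, $p\circ f$ is a local diffeomorphism. It has degree one, so it belongs to $\mathcal D^1$. Hence $h_{f_j}\to h_f$ in $C^1$, and $f\in K$.

(c) The functions $h_f$ are charts of $\mathcal B=\mathcal E^1/\mathcal D^1$, and $\mathcal E^1\to\mathcal B$ is a principal bundle. As an open image of $\mathcal E^1$, the space $\mathcal B$ is second countable. By (b), its points are closed and have neighborhood bases of closed sets. So $\mathcal B$ is metrizable by Urysohn's theorem.

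By (2.1) and the exact homotopy sequence, $\mathcal B$ is weakly contractible. By (R2), the bundle has a continuous section $s$. Define $\Phi_0$ by $f=s([f])\circ\Phi_0(f)$, and then compose it on the left with $\Phi_0(\iota)^{-1}$. ∎

### 2.2. On the choice of a parametrization

The condition $\Phi_0(f)=\mathrm{id}$ selects one parametrization of each shape, but it is only a continuous condition. We smooth it by an invariant partition of unity. Some care is needed, because the infinitesimal reparametrizations $Df\,\xi$ of $f\in\mathcal E$ belong only to $H^2$.

Call a smooth function $\omega:\mathcal E\to\mathbb R$ *geometric* if it has these two properties:

- $\omega(f\circ\phi)=\omega(f)$ for all $\phi\in\mathcal D$.
- Each $\omega'(f)$ extends to a bounded functional on $H^2(\Gamma)^d$ that annihilates $Df\,\xi$ for all smooth tangent fields $\xi$.

Smooth functions of locally finitely many geometric functions are geometric. Fix a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta=1$ on $(-\infty,\frac12]$ and $\zeta=0$ on $[1,\infty)$. The next proof gains smoothness by a change of variables, in the spirit of Ebin and Marsden [3].

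**Lemma 2.2.** *Let $W\subset\mathcal E^1$ be open and $\mathcal D^1$-invariant, and let $f_0\in W\cap\mathcal E$. Then there is a geometric $\omega\ge0$ with support in $W$ and $\omega=1$ near $f_0$.*

*Proof.* Choose a tube with $f_0\in\mathcal E_T^1$, and a set $K\subset W$ as in Lemma 2.1(b) with $h_*=h_{f_0}$ and $\rho>0$. Put
$$N(h)=\int_\Gamma\big(h^2+|\nabla h|^2+|\nabla^2h|^2\big)^2\,ds .$$
Since $H^3\hookrightarrow W^{2,4}\hookrightarrow C^1$, there are $r>0$ and a smooth $h_0$ such that $N(h_{f_0}-h_0)<r/2$, and such that $N(h-h_0)\le r$ implies $\|h-h_{f_0}\|_{C^1}\le\rho$.

The function $I(f)=N(h_f-h_0)$ on $\mathcal E\cap\mathcal E^1_T$ is invariant. The substitution $y=p(f(x))$ and the chain rule give
$$I(f)=\int_\Gamma Q(x,f,Df,\nabla^2f)\,ds,$$
where $Q$ is smooth and is a polynomial of degree at most four in its last argument. Hence $I$ is smooth, and
$$I'(f)v=\int_\Gamma Q_0\cdot v+Q_1\cdot Dv+Q_2\cdot\nabla^2v\,ds .$$
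Because $H^3\hookrightarrow W^{2,8}$, the coefficients $Q_i$ lie in $L^2$ and depend continuously on $f$. Thus $I'$ is continuous with values in $(H^2)^*$.

For smooth $f$, invariance under the flow of $\xi$ gives $I'(f)(Df\,\xi)=0$. By density this holds for all $f$. Let $\omega=\zeta(I/r)$, extended by zero. It is smooth because it vanishes outside the closed set $K$. ∎

**Lemma 2.3.** *There is a smooth map $\Phi:\mathcal E\to\mathcal D$ with the following properties.*

(a) *$\Phi(f\circ\phi)=\Phi(f)\circ\phi$ for $\phi\in\mathcal D$, and $\Phi(f)=\pi\circ f$ for $f$ near $\iota$.*

(b) *$\mathcal M=\Phi^{-1}(\mathrm{id})$ is a smooth submanifold of $\mathcal E$.*

(c) *Let $f\in\mathcal M$. A bounded functional on $H^2(\Gamma)^d$ that annihilates $T_f\mathcal M$ and all $Df\,\xi$ with smooth $\xi$ is zero.*

*Proof.* Fix $\varepsilon_0>0$ such that $\pi\circ u\in\mathcal D^1$ whenever $\|u-\iota\|_{C^1}<\varepsilon_0$. The sets
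$$W_T=\{f\in\mathcal E^1_T:\ \|p\circ f\circ\Phi_0(f)^{-1}-\iota\|_{C^1}<\varepsilon_0\}$$
are open and invariant, and they cover $\mathcal E^1$ by Lemma 2.1(a).

Lemma 2.2 and the Lindelöf property give tubes $T_i=(p_i,q_i)$ and geometric functions $\omega_i\ge0$, $i\ge1$, such that $\omega_i$ is supported in $W_{T_i}$ and the sets $\{\omega_i>0\}$ cover $\mathcal E$. We may take $p_1=\pi$ and $\omega_1=1$ near $\iota$. Put
$$\tilde\omega_i=\omega_i\prod_{j<i}\zeta(i\omega_j),\qquad \chi_i=\tilde\omega_i\Big/\sum_j\tilde\omega_j .$$
If $j$ is the first index with $\omega_j(f)>0$, then $\tilde\omega_j(f)>0$, and all $\tilde\omega_i$ with large $i$ vanish on one neighborhood of $f$. So $(\chi_i)$ is a locally finite geometric partition of unity, and $\chi_1=1$ near $\iota$. Define
$$y_f=\sum_i\chi_i(f)\,p_i\circ f,\qquad \Phi(f)=\pi\circ y_f .$$
By convexity, $\|y_f\circ\Phi_0(f)^{-1}-\iota\|_{C^1}<\varepsilon_0$. Hence $\Phi(f)\in\mathcal D^1\cap H^3=\mathcal D$. The map $\Phi$ is smooth by (R4), and (a) holds.

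For (b), let $f\in\mathcal M$. It suffices to show that $\Phi'(f):H^3(\Gamma)^d\to H^3(T\Gamma)$ is onto. We have
$$\Phi'(f)v=Jv+\sum_i(\chi_i'(f)v)\,D\pi(y_f)\,p_i(f),\qquad J=D\pi(y_f)\sum_i\chi_i(f)Dp_i(f),$$
with finite sums. The field of linear maps $J(x):\mathbb R^d\to T_x\Gamma$ is of class $H^3$. Differentiating $\pi\circ y_f=\mathrm{id}$ along $\Gamma$ gives $J\,Df=\mathrm{id}$. Thus $J^+=J^*(JJ^*)^{-1}$ is a right inverse of class $H^3$. The operator $\Phi'(f)J^+$ is the identity plus an operator of finite rank. So the range of $\Phi'(f)$ contains a closed subspace of finite codimension, and it is therefore closed.

Given a smooth tangent field $\xi$, choose $u_j\in H^3(\Gamma)^d$ with $u_j\to Df\,\xi$ in $H^2$, and set
$$v_j=u_j+J^+(\xi-Ju_j)\in H^3(\Gamma)^d .$$
Then $Jv_j=\xi$, and $v_j\to Df\,\xi$ in $H^2$. Since the $\chi_i$ are geometric, $\chi_i'(f)v_j\to0$. Consequently $\Phi'(f)v_j\to\xi$ in $H^3$. The range is thus also dense, which proves (b).

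A functional $\ell$ as in (c) vanishes on $\ker\Phi'(f)$. On $H^3$ it therefore equals $\tilde\ell\circ\Phi'(f)$ with a bounded $\tilde\ell$. For smooth $\xi$ we get $\tilde\ell(\xi)=\lim\ell(v_j)=\ell(Df\,\xi)=0$. Hence $\tilde\ell=0$ and $\ell=0$. ∎

**Lemma 2.4.** *There is a smooth diffeomorphism $\Theta:X\to\mathcal M$ with $\Theta(c)=\iota+B_1c$ for $c$ near $0$.*

*Proof.* The map $f\mapsto(f\circ\Phi(f)^{-1},\Phi(f))$ is a homeomorphism $\mathcal E\to\mathcal M\times\mathcal D$ that sends $\iota\circ\phi$ to $(\iota,\phi)$. By (2.1), $\mathcal M$ is weakly contractible.

Near $\iota$, the manifold $\mathcal M$ consists of the maps $\iota+hn$ with small $h\in H^3(\Gamma)$. Hence $c\mapsto\iota+B_1c=\iota+(A_1c)n$ is a local parametrization, and $\mathcal M$ has infinite dimension. By (R2) and (R3) there is a smooth diffeomorphism $\Theta_0:X\to\mathcal M$.

After an affine change of variables in $\Theta_0$ we have $\Theta_0^{-1}(\iota+B_1c)=c+R(c)$ near $0$, with $R(0)=0$ and $R'(0)=0$. For small $r$, the derivative of $\tilde R(c)=\zeta(\|c\|^2/r^2)R(c)$ has norm at most $\frac12$ on $X$. Then $\mathrm{id}+\tilde R$ is a diffeomorphism of $X$, and we take $\Theta=\Theta_0\circ(\mathrm{id}+\tilde R)$. ∎

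### 2.3. Extension to the domain

**Lemma 2.5.** *There is a smooth $S:X\to Y$ that satisfies A1 on $X$, equals $S_1$ near $0$, and has $\tau_c|_\Gamma=\Theta(c)$ for all $c$.*

*Proof.* We first construct a continuous extension, following the local triviality argument of Palais [13]. Let $\mathcal G$ be the group of $C^1$-diffeomorphisms of $\mathbb R^d$ with compact support in $U$, with the topology of the $C^1$-norm. For $f_0\in\mathcal E^1_T$ choose $\chi\in C_c^\infty(V)$ with $\chi=1$ on $f_0(\Gamma)$. For $f$ near $f_0$, the map
$$H_f=\mathrm{id}+\chi\cdot\big((f-f_0)\circ(p\circ f_0)^{-1}\circ p\big)$$
belongs to $\mathcal G$, depends continuously on $f$, and satisfies $H_f\circ f_0=f$. Composition with $H_f$ therefore trivializes the restriction map $G\mapsto G|_\Gamma$ near $f_0$.

Over the connected space $\mathcal E^1$ we thus have a fibre bundle, whose fibre over $\iota$ contains $\mathrm{id}$. Its pullback by $\Theta$ is trivial by (R2). So there is a continuous map $X\ni c\mapsto G_c\in\mathcal G$ with $G_c|_\Gamma=\Theta(c)$. Replacing $G_c$ by $G_c\circ G_0^{-1}$, we may assume $G_0=\mathrm{id}$.

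Next we smooth this extension. Let $Z$ be the space of fields in $H^{7/2}(\mathbb R^d)^d$ that vanish on $\partial U$ and outside a fixed open ball containing $\overline U$. Let $\mathrm{Ext}:H^3(\Gamma)^d\to Z$ be a bounded right inverse of the trace that is also bounded for the $C^1$-norms. The usual extension by mollification has both properties. In flattened coordinates it is a cutoff of $\int\varrho(y)g(x-ty)\,dy$, where $\varrho$ is a mollifier. The sets
$$C_c=\Big\{u\in Z:\ \iota+u|_\Gamma=\Theta(c),\ \ \sup_{\mathbb R^d}\big|(I+Du)(DG_c)^{-1}-I\big|<1\Big\}$$
are convex; here $|\cdot|$ is the operator norm.

Given $c_0$, take $u_0\in C_c^\infty(U)^d$ sufficiently close to $G_{c_0}-\mathrm{id}$ in $C^1$. Then
$$c\mapsto u_0+\mathrm{Ext}\big(\Theta(c)-\iota-u_0|_\Gamma\big)$$
is smooth and has values in $C_c$ for $c$ near $c_0$. Near $c_0=0$ we use instead the image of $S_1c$ under a bounded extension operator $Y\to Z$.

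We glue these maps by a smooth partition of unity on $X$ that uses only the last one near $0$. This gives a smooth map $u:X\to Z$ with $u(c)\in C_c$. The map $\mathrm{id}+u(c)$ has invertible derivative and equals the identity outside a ball. By Hadamard's global inverse function theorem it is a diffeomorphism. Set $S(c)=u(c)|_\Omega$. ∎

**Theorem 2.6.** *Consider an obstacle configuration in which $\Gamma$ is diffeomorphic to $\mathbb S^{d-1}$. There is a smooth operator $S:X\to Y$ such that:*

(i) *A1, A2 and A3 hold with $D_{\rm ad}=X$.*

(ii) *$S=S_1$ in a neighborhood of $0$.*

(iii) *For each $c$, the normal velocities $(\hat n\circ\tau_c)\cdot (S'(c)h)|_\Gamma$, $h\in X$, are dense in $C(\Gamma)$. Here $\hat n$ is the unit normal of $\tau_c(\Gamma)$.*

*Proof.* Take $S$ from Lemma 2.5, which gives A1 and (ii). Assumption A3 holds with $c_f=\Theta^{-1}(f\circ\Phi(f)^{-1})$.

Suppose $\tau_{c_1}(\Omega)=\tau_{c_2}(\Omega)$. The embeddings $f_j=\Theta(c_j)$ have the same image and orientation, so $f_1=f_2\circ\phi$ with $\phi\in\mathcal D^1$. For a tube with $f_2\in\mathcal E_T^1$ we get $\phi=(p\circ f_2)^{-1}\circ(p\circ f_1)\in\mathcal D$. Hence $\mathrm{id}=\Phi(f_1)=\Phi(f_2)\circ\phi=\phi$, and $c_1=c_2$. This is A2.

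For (iii), let a measure $m$ annihilate the normal velocities. Since $H^2(\Gamma)\hookrightarrow C(\Gamma)$, Lemma 2.3(c) applies to $v\mapsto\int(\hat n\circ\tau_c)\cdot v\,dm$. This functional vanishes, so $m=0$. ∎

Thus problem (1.1) over all obstacles bounded by an $H^3$-sphere is equivalent to the unconstrained problem (1.2) on $L^2(\Gamma)$. By (iii), the parametrization creates no new stationary points for objectives whose shape derivative is a measure acting on the normal velocity.

### 2.4. On the topology of the obstacle

The hypothesis on $\Gamma$ cannot be weakened, even if A2 and differentiability are given up.

**Theorem 2.7.** *Consider any obstacle configuration. Suppose that A1 and A3 hold for a contractible set $D_{\rm ad}$ and a continuous $S:D_{\rm ad}\to Y$. Then $\Gamma$ is diffeomorphic to $\mathbb S^{d-1}$.*

*Proof.* Identify $U$ with $\mathbb R^d$ by a diffeomorphism. For $R\in SO(d)$ let $g_R=\tau_c|_\Gamma$ with $c=c_{R\iota}$. Then $g_R=R\circ\phi_R$ for a continuous family $\phi_R$ of $C^1$-diffeomorphisms of $\Gamma$. Since $D_{\rm ad}$ is contractible, $R\mapsto g_R$ is null-homotopic in the space of $C^1$-embeddings.

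Suppose that $d=3$ and that a component $\Gamma'$ has positive genus. Choose $x$ with $\phi_R(x)\in\Gamma'$ for all $R$, and a basis $e_1,e_2$ of $T_x\Gamma$. For an embedding $g$, orthonormalize $Dg(x)e_1,Dg(x)e_2$ and complete them to a frame $\mathrm{Fr}(g)\in SO(3)$. Then $\mathrm{Fr}(g_R)=R\,\mathrm{Fr}(\phi_R)$.

The map $R\mapsto\mathrm{Fr}(\phi_R)$ factors through a circle bundle over the aspherical surface $\Gamma'$, so it vanishes on $\pi_3$. Pointwise products induce sums on homotopy groups. Hence $R\mapsto\mathrm{Fr}(g_R)$ induces the identity on $\pi_3(SO(3))=\mathbb Z$, a contradiction.

So all components are spheres. Suppose there are two of them, $\Gamma_1$ and $\Gamma_2$. By the Schoenflies theorem they bound closed balls, and these are disjoint because $\Omega$ is connected. Choose $x_j$ with $\phi_R(x_j)\in\Gamma_j$. The map
$$R\mapsto g_R(x_1)-g_R(x_2)=R\big(\phi_R(x_1)-\phi_R(x_2)\big)\in\mathbb R^d\setminus\{0\}$$
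is null-homotopic. Contracting each ball within itself deforms it to $R\mapsto Re$ with a fixed $e\neq0$. This last map is nontrivial on $\pi_1$ for $d=2$ and on $\pi_3$ for $d=3$, again a contradiction. ∎

## 3. The Linear Strategies

We return to a general smooth domain $\Omega$, with $\Gamma$ of arbitrary topology.

### 3.1. Displacement with tangential components

Let $\Lambda$ be the Dirichlet-to-Neumann operator of the Lamé system, so that $\Lambda^{-1}b=(S_\Omega^db)|_\Gamma$. It is a classical pseudodifferential operator of order one [11]; see [19, Chapter 7] for the calculus. It is symmetric and, by Korn's inequality, coercive on $H^{1/2}(\Gamma)^d$. Its principal symbol is therefore positive definite.

**Lemma 3.1.** *$A_1$ and $A_2$ are injective. Whenever $A_i$ is injective, it is an isomorphism $H^s(\Gamma)\to H^{s+3}(\Gamma)$ for all $s$, and $K_i=B_iA_i^{-1}$ is bounded in $L^2$ and in $H^3$.*

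*Proof.* The operators $B_i$ have order $-3$. The operators $A_i$ have order $-3$ and positive principal symbols. Indeed, $A_1$ is the product of the scalar Neumann-to-Dirichlet operator and $L$, and $A_2c=n\cdot\Lambda^{-1}(nLc)$. The difference $A_3-A_2$ contains the commutator of $L$ with $n$ and has order $-4$. So each $A_i$ is elliptic of index zero.

We know that $A_1$ is injective. So is $A_2$, because $\langle\Lambda^{-1}(bn),bn\rangle>0$ for $b\ne0$. If $A_i$ is injective, its inverse is pseudodifferential of order $3$, and $K_i$ has order zero. ∎

Write $\Gamma_h=\{x+h(x)n(x):x\in\Gamma\}$ for the normal graph of a function $h$.

**Theorem 3.2.** *Let $S=S_i$, where $i\in\{1,2\}$, or $i=3$ and $A_3$ is injective. There are $\varepsilon,C>0$ such that A1 and A2 hold for*
$$D_{\rm ad}=\{c\in X:\ \|S_ic\|_{C^1(\overline\Omega)}\le\varepsilon\}.$$
*For $c\in D_{\rm ad}$ we have $\tau_c(\Gamma)=\Gamma_{h_c}$ with some small $h_c\in C^1(\Gamma)$, and*
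$$\|c_1-c_2\|_{H^{-3}(\Gamma)}\le C\|h_{c_1}-h_{c_2}\|_{L^2(\Gamma)}. \tag{3.1}$$
*Every sufficiently small $h\in H^3(\Gamma)$ equals $h_c$ for some $c\in D_{\rm ad}$ with $\|c\|_X\le C\|h\|_{H^3}$.*

*Proof.* Extend $S_ic$ to a compactly supported field with $C^1$-norm at most $C\varepsilon$. For small $\varepsilon$, the identity plus this field is a diffeomorphism, which gives A1. With $u=B_ic$, the map $\phi_c=\pi\circ(\iota+u)$ is a diffeomorphism $C^1$-close to the identity. Hence $\tau_c(\Gamma)$ is the graph of $h_c=\delta\circ(\iota+u)\circ\phi_c^{-1}$, and $\|h_c\|_{C^1}\le C\varepsilon$.

For $x\in\Gamma$ and small $z\in\mathbb R^d$ put
$$m_h(x,z)=\delta(x+z)-h(\pi(x+z)).$$
For small $h$, this vanishes exactly when $x+z\in\Gamma_h$. Since $\nabla\delta(x)=n(x)$, the mean value theorem gives
$$|m_h(x,z_1)-m_h(x,z_2)-n(x)\cdot(z_1-z_2)|\le C\big(|z_1|+|z_2|+\|h\|_{C^1}\big)|z_1-z_2|. \tag{3.2}$$

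Let $u_j=B_ic_j$ and $h_j=h_{c_j}$. Then $m_{h_2}(\cdot,u_2)=0$ and $m_{h_2}(\cdot,u_1)=(h_1-h_2)\circ\phi_{c_1}$. By (3.2),
$$\|A_i(c_1-c_2)\|_{L^2}\le C\|h_1-h_2\|_{L^2}+C\varepsilon\|u_1-u_2\|_{L^2}.$$
Since $u_1-u_2=K_iA_i(c_1-c_2)$, the last term can be absorbed for small $\varepsilon$. Lemma 3.1 now gives (3.1), and A2 follows.

Finally, let $h\in H^3(\Gamma)$ be small, and put $\mathcal F(g)=g-m_h(\cdot,K_ig)$. Note that $n\cdot K_ig=g$. The map $g\mapsto g-\delta\circ(\iota+K_ig)$ is smooth near $0\in H^3$, and its value and derivative at $0$ vanish. By (R4) and linearity in $h$, we have $\|h\circ\phi\|_{H^3}\le C\|h\|_{H^3}$ for $\phi$ near the identity in $H^3$. Thus
$$\|\mathcal F(g)\|_{H^3}\le C_1\big(\|g\|_{H^3}^2+\|h\|_{H^3}\big)$$
for small $g$. So $\mathcal F$ maps the closed $H^3$-ball of radius $2C_1\|h\|_{H^3}$ into itself. This ball is complete in the $L^2$-metric, and by (3.2) $\mathcal F$ is a contraction in that metric. Its fixed point $g$ yields the control $c=A_i^{-1}g$. ∎

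The admissible set in Theorem 3.2 contains the set (1.3) for small $\eta_2$. It is unbounded in $X$, because $S_i:X\to C^1(\overline\Omega)^d$ is compact.

### 3.2. On the third strategy

Let $P$ be the tangential projection on $\Gamma$. Consider $S_3$ on the dilated domain $\lambda\Omega$, $\lambda>0$, and scale back to $\Omega$. A field $u\in H^3(\Gamma)^d$ is then a boundary displacement of $S_3$ if and only if
$$P(\lambda^2-\Delta_\Gamma)\Lambda u=0. \tag{3.3}$$
Its control is a fixed multiple of $n\cdot(\lambda^2-\Delta_\Gamma)\Lambda u$.

**Proposition 3.3.** *For all but finitely many $\lambda>0$, the operator $A_3$ on $\lambda\Omega$ is injective, so that Theorem 3.2 applies.*

*Proof.* Injectivity fails exactly when (3.3) has a nonzero tangential solution. After complexification, the operators
$$M(z)=P(z-\Delta_\Gamma)\Lambda:\ H^3(T\Gamma)\to L^2(T\Gamma),\qquad z\in\mathbb C,$$
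have the same positive definite principal symbol. They form a holomorphic Fredholm family of index zero. For $z>0$, Gårding's inequality and the coercivity of $\Lambda$ give
$$\operatorname{Re}\langle M(z)u,u\rangle\ge(C_1z-C_2)\|u\|_{L^2}^2$$
with $C_1>0$. Hence $M(z)$ is invertible for large real $z$. By the analytic Fredholm theorem, the exceptional values have no accumulation point in $\mathbb C$. Only finitely many of them are therefore positive. ∎

## 4. Example: Loss of Uniqueness for $S_3$

The example is a thin ring with corrugated boundaries. We obtain it by bending a periodic strip.

### 4.1. The periodic strip

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\Sigma=\{(x,y)\in\mathbb T\times\mathbb R:\ 0<y<3+\theta\cos x\}$. Consider solutions $w$ of the Lamé system that vanish on the upper boundary. On $y=0$ we denote the displacement by $(u_1,u_2)$ and the traction by
$$(\alpha,\beta)=-(\partial_yw_1+\partial_xw_2,\ 2\partial_yw_2).$$
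The Dirichlet-to-Neumann operator and its diagonal entries are positive and elliptic. So either $(u_2,\alpha)\in H^3\times H^2$ or $(\alpha,\beta)\in H^2\times H^2$ can be prescribed, and each choice determines a unique solution with $(u_1,u_2)\in H^3\times H^3$.

Let $\varphi_0$ and $\beta_0$ be the values of $u_1$ and $\beta$ for the data $(u_2,\alpha)=(0,1)$. Let $\beta_1$ be the value of $\beta$ for the data $(u_2,\alpha)=(\varphi_0^2,0)$.

**Lemma 4.1.** *For small $\theta\ne0$, neither $\beta_0$ nor $\beta_1$ is constant.*

*Proof.* The solutions depend smoothly on $\theta$, as one sees by transforming to a fixed strip. We compute their derivatives $\dot w$ at $\theta=0$. The fields $(V_1(y)\cos x,V_2(y)\sin x)$ and $(-V_1(y)\sin x,V_2(y)\cos x)$ solve the Lamé system if
$$V_1''-2V_1+V_2'=0,\qquad 2V_2''-V_2-V_1'=0 .$$
Abbreviate $\mathsf s=\sinh3$ and $\mathsf c=\cosh3$.

For $(u_2,\alpha)=(0,1)$ and $\theta=0$, the solution is $(3-y,0)$. So $\dot w=(\cos x,0)$ on $y=3$, with homogeneous data on $y=0$. This gives $\dot w=(V_1\cos x,V_2\sin x)$, where
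$$V=\frac{\mathsf s\,(3\cosh y+y\sinh y,\ y\cosh y)-3\mathsf c\,(\cosh y,\ \sinh y)}{3(\mathsf{sc}-1)} .$$
Consequently
$$\varphi_0=3-\theta\,\frac{\mathsf c-\mathsf s}{\mathsf{sc}-1}\cos x+O(\theta^2),\qquad \beta_0=\theta\,\frac{2(3\mathsf c-\mathsf s)}{3(\mathsf{sc}-1)}\sin x+O(\theta^2),$$
and $\beta_0$ is not constant.

Let $\psi$ be the value of $u_2$ for the data $(\alpha,\beta)=(0,1)$. For $\theta=0$ the solution is $(0,(3-y)/2)$, so $\dot w=(0,\frac12\cos x)$ on $y=3$. This gives $\dot w=(-V_1\sin x,V_2\cos x)$ with
$$V=\frac{(\mathsf s+3\mathsf c)E-(2\mathsf c+3\mathsf s)\tilde E}{2(3\mathsf c^2+10)},$$
where the two profiles
$$E=(2\cosh y+y\sinh y,\ y\cosh y-\sinh y),\qquad \tilde E=(\sinh y+y\cosh y,\ y\sinh y-2\cosh y)$$
are traction-free at $y=0$. Hence
$$\psi=\frac32+\theta\,\frac{2\mathsf c+3\mathsf s}{3\mathsf c^2+10}\cos x+O(\theta^2).$$
If $\beta_1$ were constant, uniqueness would give $\varphi_0^2=\beta_1\psi$. This is impossible, because $\varphi_0^2$ and $\psi$ have positive means while their first cosine coefficients have opposite signs. ∎

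### 4.2. Two controls with the same shape

Fix such a $\theta$. By Lemma 4.1, the functionals $g\mapsto\int_{\mathbb T}g'''\beta_j\,dx$, $j=0,1$, are nonzero. Fix a smooth $g$ on which neither vanishes.

**Theorem 4.2.** *There is a bounded sequence $(m_k)$ such that the following holds for all large integers $k$. Let*
$$\Omega=\big\{re^{i\vartheta}:\ m_kk^{-3}g(k\vartheta)<\log r<k^{-1}(3+\theta\cos k\vartheta)\big\},$$
*let $\Gamma$ be its inner boundary, and let $S=S_3$. Then every neighborhood of $0$ in $X$ contains controls $c_1\ne c_2$ with $\tau_{c_1}(\Omega)=\tau_{c_2}(\Omega)$. In particular, A2 fails on the set (1.3) for all $\eta_1\in(0,1)$ and $\eta_2>0$.*

The obstacles converge to the unit disc in $C^2$, so they are strictly convex for large $k$.

*Proof.* We use a Lyapunov–Schmidt reduction.

*Step 1: bending the strip.* Let $\Psi_\epsilon(z)=i(e^{-i\epsilon z}-1)/\epsilon$ and $\Psi_0(z)=z$, where $z=x+iy$. For $\epsilon=1/k$ and $m=m_k$, the image under $\Psi_\epsilon$ of
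$$\{\epsilon^2mg(x)<y<3+\theta\cos x\}$$
is congruent to $k\Omega$. For the moment, let $\epsilon$ be a small real parameter and let $m$ range over a bounded interval.

The lower boundary is $\gamma(x)=\Psi_\epsilon(x+i\epsilon^2mg(x))$. Let $s$ be its arc length, $t$ its unit tangent and $\nu=it$, and define $\kappa$ by $t_s=\kappa\nu$. Then
$$\kappa=-\epsilon+\epsilon^2m\tilde\kappa,$$
where $\tilde\kappa$ is smooth in $(x,\epsilon,m)$ and equals $g''$ at $\epsilon=0$.

Consider fields $w$ for which $e^{i\epsilon x}w\circ\Psi_\epsilon$ is $2\pi$-periodic in $x$. Pulled back to $\Sigma$, the Dirichlet problem for the Lamé system has coefficients that are smooth in $(\epsilon,m)$. It defines an isomorphism from $H^{7/2}$ onto the data space at $\epsilon=0$, and hence for small $\epsilon$.

We write boundary displacements as $u=u_1t+u_2\nu$ and tractions as $\alpha t+\beta\nu$. The map $(u_1,u_2)\mapsto(\alpha,\beta)$ from $H^3(\mathbb T)^2$ to $H^2(\mathbb T)^2$ then depends smoothly on $(\epsilon,m)$. At $\epsilon=0$ it is the map of Section 4.1. For $\epsilon=1/k$, condition (3.3) on $k\Omega$, with $\lambda=\epsilon$, reads
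$$\mathcal Pu:=-\alpha_{ss}+(\epsilon^2+\kappa^2)\alpha+2\kappa\beta_s+\kappa_s\beta=0. \tag{4.1}$$

*Step 2: reduction to one equation.* Integration by parts over one period gives $\int\mathcal Pu\,ds=\epsilon^2\ell(u)$, where
$$\ell(u)=\int\Big[\big(1+(1-\epsilon m\tilde\kappa)^2\big)\alpha-m\tilde\kappa_s\beta\Big]\,ds .$$
Let a bar denote the mean with respect to $x$, and put $\mathcal Qu=\mathcal Pu-\overline{\mathcal Pu}+\bar\alpha$. If $\mathcal Qu$ is constant and $\ell(u)=0$, then (4.1) holds.

At $\epsilon=0$ we have $\mathcal Qu=-\alpha''+\bar\alpha$. So $u\mapsto(u_2,\mathcal Qu)$ is an isomorphism $H^3\times H^3\to H^3\times L^2$ for small $\epsilon$. Let $u[v,a]$ be the field with $u_2=v$ and $\mathcal Qu=a\in\mathbb R$. At $\epsilon=0$,
$$\ell(u[0,1])=4\pi-m\int_{\mathbb T}g'''\beta_0\,dx,\qquad \ell(u[\varphi_0^2,0])=-m\int_{\mathbb T}g'''\beta_1\,dx .$$
The first expression has a simple zero $m_*\ne0$. At this zero the second expression has a value $\ell_*\neq0$. By the implicit function theorem there is a smooth function $m(\epsilon)$ with $m(0)=m_*$ along which $\ell(u[0,1])=0$. From now on $m=m(\epsilon)$, and we set $m_k=m(1/k)$.

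*Step 3: the fold.* Consider the curves $\gamma_\sigma=\gamma+\sigma\varphi_0^2\nu$. For small $\varphi\in H^3(\mathbb T)$, the displacement
$$u(x)=\gamma_\sigma(x+\varphi(x))-\gamma(x)$$
carries $\gamma$ onto $\gamma_\sigma$. Its components in the frame $(t,\nu)$ are periodic and depend smoothly on $(\varphi,\sigma)$ in $H^3$. Its derivative with respect to $\varphi$ at the origin is $\varphi\mapsto|\gamma'|\varphi\,t$.

By Step 2 and the implicit function theorem, the equation $\mathcal Qu=a$ determines $\varphi$, and thus $u=u(a,\sigma)$, for small $(a,\sigma)$. Differentiation at $(0,0)$ gives
$$\partial_au=u[0,1],\qquad \partial_\sigma u=u[\varphi_0^2,0],\qquad \partial_a^2u=u\big[\kappa\,(t\cdot\partial_au)^2,\,0\big].$$
The last identity follows from $\partial_a^2u=\gamma'\,\partial_a^2\varphi+\gamma''(\partial_a\varphi)^2$ and $\nu\cdot\gamma''=\kappa|\gamma'|^2$.

Put $\rho(a,\sigma)=\ell(u(a,\sigma))$. At the origin, $\rho=\partial_a\rho=0$. As $\epsilon\to0$ we have $\kappa/\epsilon\to-1$ and $t\cdot\partial_au\to\varphi_0$ in $H^3$. Therefore
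$$\partial_\sigma\rho(0,0)\to\ell_*,\qquad \epsilon^{-1}\partial_a^2\rho(0,0)\to-\ell_* .$$

Fix $\epsilon=1/k$ with $k$ large. Near the origin, the zero set of $\rho$ is a curve $\sigma=\sigma(a)$ with $\sigma'(0)=0$ and $\sigma''(0)\ne0$. So there are arbitrarily small $a_1<0<a_2$ with $\sigma(a_1)=\sigma(a_2)$.

The two fields $u(a_j,\sigma(a_j))$ satisfy (4.1) and produce the same curve. They are different, because $\mathcal Q$ takes the values $a_1\neq a_2$ on them. After scaling back to $\Omega$, they are the boundary displacements of two different controls, which tend to $0$ in $X$ as $a_j\to0$. For small controls A1 holds, and $\tau_c(\Omega)$ is the region between $\tau_c(\Gamma)$ and $\Gamma_0$. The two domains therefore coincide. ∎

## 5. Conclusion and Outlook

The restriction to small controls is not inherent in the method of mappings. For an obstacle bounded by a sphere, and for no other obstacle, a smooth operator on the whole control space represents every shape exactly once. Of the two linear operators with tangential motion, $S_2$ always gives a local one-to-one correspondence. The operator $S_3$ does so for all but finitely many sizes of the domain, and exceptions occur.

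The global operator depends on the nonconstructive use of (R1)–(R3), and finding a computable one remains open. Our results also do not address the existence of optimal shapes, or whether the particular test geometries of [7] are exceptional for $S_3$.

## References

[1] L. J. Alías and P. Piccione, *On the manifold structure of the set of unparameterized embeddings with low regularity*, arXiv:1011.5075.

[2] D. Burghelea and N. H. Kuiper, *Hilbert manifolds*, Ann. of Math. 90 (1969), 379–417.

[3] D. G. Ebin and J. Marsden, *Groups of diffeomorphisms and the motion of an incompressible fluid*, Ann. of Math. 92 (1970), 102–163.

[4] J. Eells and K. D. Elworthy, *Open embeddings of certain Banach manifolds*, Ann. of Math. 91 (1970), 465–485.

[5] T. Etling, R. Herzog, E. Loayza and G. Wachsmuth, *First and second order shape optimization based on restricted mesh deformations*, arXiv:1810.10313.

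[6] A. E. Hatcher, *A proof of the Smale conjecture, $\mathrm{Diff}(S^3)\simeq O(4)$*, Ann. of Math. 117 (1983), 553–607.

[7] J. Haubner, M. Siebenborn and M. Ulbrich, *A continuous perspective on modeling of shape optimal design problems*, arXiv:2004.06942. Published as *A continuous perspective on shape optimization via domain transformations*, SIAM J. Sci. Comput. 43 (2021), A1997–A2018. Our citations refer to the arXiv version.

[8] J. Haubner and M. Ulbrich, *Numerical methods for shape optimal design of fluid-structure interaction problems*, arXiv:2406.13379.

[9] H. Inci, T. Kappeler and P. Topalov, *On the regularity of the composition of diffeomorphisms*, Mem. Amer. Math. Soc. 226 (2013).

[10] N. Moulis, *Sur les variétés Hilbertiennes et les fonctions non dégénérées*, Indag. Math. 30 (1968), 497–511.

[11] G. Nakamura and G. Uhlmann, *Inverse problems at the boundary for an elastic medium*, SIAM J. Math. Anal. 26 (1995), 263–279.

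[12] S. Onyshkevych and M. Siebenborn, *Mesh quality preserving shape optimization using nonlinear extension operators*, arXiv:2006.04420.

[13] R. S. Palais, *Local triviality of the restriction map for embeddings*, Comment. Math. Helv. 34 (1960), 305–312.

[14] R. S. Palais, *Homotopy theory of infinite dimensional manifolds*, Topology 5 (1966), 1–16.

[15] S. Schmidt and V. H. Schulz, *A linear view on shape optimization*, arXiv:2203.07175.

[16] V. H. Schulz, M. Siebenborn and K. Welker, *Efficient PDE constrained shape optimization based on Steklov–Poincaré-type metrics*, SIAM J. Optim. 26 (2016), 2800–2819.

[17] E. Sharon and D. Mumford, *2D-shape analysis using conformal mapping*, Int. J. Comput. Vis. 70 (2006), 55–75.

[18] S. Smale, *Diffeomorphisms of the 2-sphere*, Proc. Amer. Math. Soc. 10 (1959), 621–626.

[19] M. E. Taylor, *Partial Differential Equations II*, 2nd ed., Springer, 2011.
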